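# Minimum-Information LQG Control at Fast Sampling: The Optimal Rate over All Retentive Controllers

Claude

*Autonomous unpublished manuscript*

*Abstract*— A retentive controller pays, in every time step, for the information that it takes from its previous memory state and its new observation. Fox and Tishby minimized this rate over linear-Gaussian time-invariant (LTI) controllers. We determine how far arbitrary controllers can lower it when the task is the Euler discretization, with period $h\to0$, of a continuous-time LQG task with nondegenerate noises and positive definite costs. For every fixed cost level above the classic optimum, the least rate is $\frac{\kappa}{2}\log\frac1h+O(\log\log\frac1h)$, where $\kappa$ is the value of a semidefinite program. A more general program gives $\kappa$ when the sensory rate is bounded separately. At all but finitely many of the cost levels that require feedback, stationary LTI controllers need rate $\frac d2\log\frac1h+O(1)$, where $d$ is the least order of a compensator that meets the cost. At these levels $\kappa<d$, and for a chain of $n$ integrators $d/\kappa>n$.

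## I. INTRODUCTION

An agent that samples a noisy sensor at high frequency learns very little from any one sample. To act well it must accumulate evidence over many steps and pass the partial result from each step to the next. Faster sampling makes the increments finer, so the memory that holds their sum must be more precise.

Fox and Tishby [1] introduced a model of LQG control that accounts for this burden. The controller is charged for the information that its new memory state has on its old memory state and its observation together. They reduced the design of LTI controllers in this model to the memoryless problem of [2] and derived optimality conditions. Two questions were left open: when LTI controllers are optimal, and how memory trades off against sensing when the two channels are separate. The second had been studied for finite-state systems [3].

Most work on rate-limited control charges for directed information and leaves memory free [4]–[6]. In that setting a linear-Gaussian policy is optimal for LQG tasks [4]. Work on finite wordlength does count memory, but for given linear architectures [7], [8]. A recent converse for arbitrary finite-memory controllers applies to finite POMDPs [9].

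Closest to our lower bound are results on streaming computation. Braverman, Garg and Woodruff [10] proved that computing the majority of $N$ random bits takes $\Omega(\log N)$ bits of information per step. We borrow their idea of charging one memory state for each of the samples before it. Wu, Wang and Deng [11] bound the Fisher information that a finite-state estimator of a mean can retain. These results concern open loops with independent samples. We need the exact constant in a closed loop, where the plant can itself carry information, and under a second constraint on sensing.

Our contributions concern the fast-sampling limit of the tasks in Definition 1. First, we find the leading term of the least information rate. The lower bound covers nonlinear, randomized and time-varying controllers, and a time-invariant controller with discrete memory matches it. Second, the same theorem gives the leading-order trade-off between memory and sensing. Third, we find the rate of the best LTI controller. Whenever feedback is needed, and outside finitely many cost levels, it is larger by a constant factor. Across tasks this factor is unbounded.

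Section II sets up the problem. Section III presents the results and derives them from lemmas, with the longer proofs in the appendices. Section IV works out two examples.

## II. PRELIMINARIES

### A. Control task

*Definition 1:* The sampled LQG task with period $h$ has state $x_t\in\mathbb R^n$, observation $y_t\in\mathbb R^k$ and dynamics

$$x_t=x_{t-1}+h(Ax_{t-1}+Bu_{t-1})+\sqrt h\,w_t,\qquad y_t=Cx_t+v_t/\sqrt h. \tag{1}$$

The noises $w_t$ and $v_t$ are standard Gaussian vectors, independent of each other and of the past, and $\mathbb E|x_0|^2<\infty$. The cost rate is $\mathcal J_t=\frac12\mathbb E[x_t^\top Qx_t+u_t^\top Ru_t]$. We assume that $Q,R\succ0$, that $(A,B)$ is stabilizable and that $(A,C)$ is detectable.

This is the Euler discretization of a plant with white process and observation noises. Any positive definite noise intensities can be made the identity by a change of coordinates.

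Let $S$ be the stabilizing solution of $A^\top S+SA+Q=SBR^{-1}B^\top S$. The continuous-time state-feedback gain and its cost are

$$L=-R^{-1}B^\top S,\qquad c_S=\tfrac12\operatorname{tr}S.$$

Logarithms are natural, $\ell=\log(1/h)$, and $h$ is always sufficiently small. Constants in $O(\cdot)$ may depend on the task and on the levels $c,b$ below, but not on $h$ or on the controller.

### B. Bounded retentive control

*Definition 2:* A retentive controller $\pi$ has a memory state $z_t$ in a standard Borel space. It draws $z_t$ from a kernel given $(z_{t-1},y_t)$ and then $u_t$ from a kernel given $z_t$. The kernels may depend on $t$. Its information rate and its sensory rate are

$$\mathcal I_t=\mathbb I[z_{t-1},y_t;z_t,u_t]=\mathbb I[z_{t-1};z_t]+\mathcal S_t,\qquad \mathcal S_t=\mathbb I[y_t;z_t|z_{t-1}].$$

The rate $\mathcal I_t$ and its split into a memory term and a directed-information term are those of [1, Section III-A]. We write $\mathcal J_\pi=\limsup_T\frac1T\sum_{t=1}^T\mathcal J_t$, and define $\mathcal I_\pi$ and $\mathcal S_\pi$ in the same way.

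*Problem 1:* For a cost level $c$ and a sensory level $b\in(0,\infty]$, find

$$\mathcal I_h^*(c,b)=\inf\{\mathcal I_\pi:\ \mathcal J_\pi\le c,\ \mathcal S_\pi\le b\}.$$

The problem studied in [1] has $b=\infty$ and admits only LTI controllers. These have linear-Gaussian time-invariant kernels, with memory of any finite dimension, and form a stationary centered Gaussian process with the plant. We denote its value by $\mathcal I_h^{\rm LTI}(c)$.

## III. THE OPTIMAL RATE

### A. Main result

Suppose that one coordinate of the observation is attended to for a fraction $p$ of the time, through a Gaussian channel that preserves a fraction $\sigma^2$ of its signal-to-noise ratio. The overall fraction retained is $\rho=p\sigma^2$, and the sensory rate is

$$\psi(p,\rho)=p\,f\big(\sqrt{\rho/p}\big),\qquad f(\sigma)=-\tfrac12\log(1-\sigma^2),$$

with $\psi(0,0)=0$ and $f(1)=\infty$. The following program minimizes the average number of coordinates attended to.

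*Problem 2:* Let $\kappa(c,b)$ be the infimum of $\sum_{i=1}^kp_i$ over $n\times n$ matrices $\Omega\succ0$, $k\times k$ matrices $\Pi\succeq0$ with eigenvalues $\rho_i$, and numbers $p_i\in[\rho_i,1]$, subject to

$$A^\top\Omega+\Omega A+\Omega^2\preceq C^\top\Pi C, \tag{2a}$$

$$c_S+\tfrac12\operatorname{tr}(RL\Omega^{-1}L^\top)\le c, \tag{2b}$$

$$\textstyle\sum_i\psi(p_i,\rho_i)\le b. \tag{2c}$$

Let $c_{\min}(b)$ be the infimum of the feasible levels $c$. It is finite: take $p_i=1$, take $\Pi$ a small multiple of $I$, and take $\Omega^{-1}$ to be the Kalman–Bucy error covariance for the sensor $\Pi^{1/2}C$.

When $b=\infty$, constraint (2c) is void and $c_{\min}$ is the classic LQG cost. The objective becomes $\operatorname{tr}\Pi$, with $0\preceq\Pi\preceq I$, and Schur complements turn the problem into a semidefinite program. Programs of this form are known in sensor scheduling [12], [13], where a linear measurement structure is part of the model. No such structure is assumed in Problem 1.

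*Theorem 1:* Fix a task as in Definition 1, $b\in(0,\infty]$ and $c>c_{\min}(b)$. As $h\to0$,

$$\mathcal I_h^*(c,b)=\frac{\kappa(c,b)}2\log\frac1h+O\Big(\log\log\frac1h\Big).$$

The upper bound is met by a time-invariant controller with countably many memory states, and it also bounds the long-term average of that controller's memory entropy $\mathbb H[z_t]$. If $c<c_{\min}(b)$, Problem 1 is infeasible for all small $h$.

The proof needs Problem 2 to be insensitive to small errors. For real $\epsilon$, let $\kappa_\epsilon$ be its value after $\epsilon I$, $\epsilon$ and $\epsilon$ are added to the right-hand sides of (2a), (2b) and (2c).

*Lemma 1:* If $c>c_{\min}(b)$, then $\kappa_\epsilon=\kappa(c,b)+O(|\epsilon|)$ near $\epsilon=0$. If $c<c_{\min}(b)$, the perturbed program is infeasible for small $\epsilon$.

*Proof:* Any two points $(\Omega,\Pi,p)$ can be mixed as follows. Take the same weighted average of the two $\Omega$ and of the two $\Pi$. The eigenvalue vector of the new $\Pi$ is then the weighted average of $D_1\rho^{(1)}$ and $D_2\rho^{(2)}$, where $D_1,D_2$ are doubly stochastic: their entries are the squared entries of the changes of eigenbasis. Define the new $p$ by the same formula. The function $\psi(p,\rho)=-\frac p2\log(1-\rho/p)$ is jointly convex, and $\Omega^2$ and $\Omega^{-1}$ are matrix convex. So mixing averages the objective, and leaves each constraint violated by at most the average violation. In particular $\kappa_\epsilon$ is convex in $\epsilon$.

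Next, for $0<\theta<1$, consider the scaling

$$(\Omega,\Pi)\mapsto(\theta\Omega,\theta\Pi). \tag{3}$$

It creates slack $\theta(1-\theta)\Omega^2$ in (2a), multiplies the left side of (2c) by at most $\theta$, and divides the trace in (2b) by $\theta$. If $c>c_{\min}(b)$, this gives a strictly feasible point. Then $\kappa_\epsilon$ is finite and convex around $0$, and hence Lipschitz there.

Finally, take a point that is feasible for the $\epsilon$-perturbed program. Mix it with weight $O(\epsilon)$ on a fixed point that satisfies (2a) and (2c) strictly. This restores those two constraints, so $c_{\min}(b)\le c+O(\epsilon)$. □

### B. Lower bound

Fix a controller with $\mathcal J_\pi\le c$ and $\mathcal S_\pi\le b$. Appending $u_t$ to $z_t$ preserves $\mathcal I_t$ and does not increase $\mathcal S_t$, so we may assume that $u_t$ is a function of $z_t$. The pair $\chi_t=(x_t,z_t)$ is a Markov chain.

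The chain need not be stationary, so we fix a generalized limit as $\lambda\uparrow1$ and write

$$\overline{\mathbb E}[X_t]=\operatorname{Lim}\,(1-\lambda)\sum_{t\ge1}\lambda^t\,\mathbb E[X_t].$$

On sequences for which $\mathbb E|X_t|$ has bounded time averages, $\overline{\mathbb E}$ is linear, positive and shift invariant, and is at most the upper limit of the time averages. Since $Q,R\succ0$,

$$\overline{\mathbb E}\big[|x_t|^2+|u_t|^2\big]=O(1). \tag{4}$$

We study blocks of $N$ steps, with duration $\tau$, where

$$m=\lceil\ell^{28}\rceil,\qquad M=\lceil1/(hm\ell^2)\rceil,\qquad N=mM,\qquad \tau=Nh\sim\ell^{-2}.$$

The part of the observation noise that survives a block is measured by

$$\hat v_t=\mathbb E\Big[N^{-1/2}\sum_{r=t+1}^{t+N}v_r\,\Big|\,\chi_t,\chi_{t+N}\Big],\qquad \Pi=\overline{\mathbb E}[\hat v_t\hat v_t^\top]. \tag{5}$$

We have $0\preceq\Pi\preceq I$. The next lemma says that the controller does essentially no better than one with the linear sensor $\Pi^{1/2}C$.

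*Lemma 2:* With $\Pi$ as in (5), some $\Omega\succ0$ satisfies (2b) exactly and (2a) up to $O(1/\ell)I$.

*Proof:* See Appendix I. □

A sample that is attenuated by the sensory channel can still occupy memory. To capture this, we amplify the part of each sample that enters the memory. For $0<\alpha\le1$, let

$$\tilde v_t=\mathbb E[v_t|z_{t-1},x_t,z_t],\qquad \Sigma_t=\mathbb E[\tilde v_t\tilde v_t^\top|z_{t-1},x_t],\qquad g_t=\max(\Sigma_t^{1/2},\alpha)^{-1}\tilde v_t,$$

where scalar functions act on eigenvalues. Given the past and $x_t$, the vector $g_t$ has mean $0$ and covariance at most $I$. Define $\hat g_t$ as in (5), with $g_r$ in place of $v_r$.

*Lemma 3:* Let $\rho_i$ be the eigenvalues of $\Pi$. There exist $\alpha\in[\frac12\ell^{-3},1]$ and $p_i\in[\rho_i,1]$ such that (2c) holds up to $O(1/\ell)$ and $\sum_ip_i\le\overline{\mathbb E}|\hat g_t|^2$.

*Proof:* See Appendix II. □

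The central step shows that whatever survives a block is paid for at every time scale inside it.

*Lemma 4:* Uniformly in $\alpha\in[\frac12\ell^{-3},1]$,

$$\mathcal I_\pi\ge\tfrac12\ell\;\overline{\mathbb E}|\hat g_t|^2-O(\log\ell).$$

*Proof:* See Appendix III. □

### C. A matching controller

Take a feasible point $(\Omega,\Pi,p)$ of Problem 2 and rotate the observation so that $\Pi$ is diagonal. Put $\sigma_i^2=\rho_i/p_i$, except that we set $p_i=\sigma_i=0$ when $\rho_i=0$. Let $P$ be the stabilizing solution of

$$AP+PA^\top+I=PC^\top\Pi CP, \tag{6}$$

which exists by Appendix IV, and let $K=PC^\top$.

Set $\eta=1/\ell$ and $\delta=\sqrt{h\eta}$. The memory holds a coarse state estimate $\mu\in\eta\mathbb Z^n$, attention flags $e\in\{0,1\}^k$ and fine accumulators $a\in\delta\mathbb Z^k$. Initially $\mu=0$, $a=0$ and $e_i\sim{\rm Bernoulli}(p_i)$. We write $\operatorname{rd}_\delta$ for unbiased random rounding of each coordinate to an adjacent multiple of $\delta$.

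**Algorithm 1** One step of the controller

1. For each $i$ with $e_i=1$, draw $\zeta_i\sim\mathcal N(0,1)$ and set
$$\tilde y_i=\sigma_i^2y_{t,i}+\sigma_i\sqrt{(1-\sigma_i^2)/h}\;\zeta_i,\qquad a_i\leftarrow\operatorname{rd}_\delta(a_i+h\tilde y_i).$$
2. With probability $h/\eta$, perform a *renewal*. Set
$$\mu\leftarrow\operatorname{rd}_\eta\big(\mu+\eta(A+BL-K\Pi C)\mu+Ka\big),\qquad a\leftarrow0,$$
and redraw each $e_i\sim{\rm Bernoulli}(p_i)$.
3. Output $u_t=L\mu$.

Only the active accumulators need high precision. Renewals occur at random, so the controller needs no clock.

*Lemma 5:* Uniformly over the feasible points at levels $(c',b')$ with $c'\le c$, Algorithm 1 has $\mathcal J_\pi\le c'+O(1/\ell)$ and $\mathcal S_\pi\le b'+O(h)$. The long-term average of $\mathbb H[z_t]$ is at most $\frac12\ell\sum_ip_i+O(\log\ell)$.

*Proof:* See Appendix IV. □

*Proof of Theorem 1:* By Lemmas 2 and 3, every feasible controller gives a feasible point of the perturbed program, with $\epsilon=O(1/\ell)$. By Lemma 1 this is impossible when $c<c_{\min}(b)$. When $c>c_{\min}(b)$, Lemmas 1, 3 and 4 give

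$$\mathcal I_\pi\ge\tfrac12\ell\,\kappa_\epsilon-O(\log\ell)=\tfrac12\ell\,\kappa(c,b)-O(\log\ell).$$

For the upper bound, let $\epsilon$ be a large constant multiple of $-1/\ell$. Apply Lemma 5 to a feasible point of the perturbed program whose objective is within $1/\ell$ of $\kappa_\epsilon$. The resulting controller meets both constraints, and $\mathcal I_t\le\mathbb H[z_t]$. Lemma 1 completes the proof. □

### D. Comparison with LTI controllers

A continuous-time compensator of order $d$ has the form $\dot z=Fz+Gy$, $u=Hz$, with $z\in\mathbb R^d$. Let $c_d$ be the infimum of the continuous-time cost over stabilizing compensators of order at most $d$, and $c_d=\infty$ if there are none. This is the classic fixed-order problem [14]. We have $c_0\ge c_1\ge\dots\ge c_n=c_{\min}(\infty)$, and $c_0$ is the cost without control.

*Theorem 2:* If $1\le d\le n$ and $c_d<c<c_{d-1}$, then as $h\to0$

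$$\mathcal I_h^{\rm LTI}(c)=\frac d2\log\frac1h+O(1).$$

*Proof:* See Appendix V. □

*Corollary 1:* Under the assumptions of Theorem 2,

$$\lim_{h\to0}\frac{\mathcal I_h^*(c,\infty)}{\mathcal I_h^{\rm LTI}(c)}=\frac{\kappa(c,\infty)}d\le\frac{\min(d,k)}d\cdot\frac{c_d-c_S}{c-c_S}<1.$$

*Proof:* The limit follows from the two theorems. For $c_d<c'<c$ they also give $\kappa(c',\infty)\le d$, and $\kappa(c',\infty)\le k$ by definition. The scaling (3) with $\theta=(c'-c_S)/(c-c_S)$ shows that $\kappa(c,\infty)\le\theta\kappa(c',\infty)$. Let $c'\downarrow c_d$. □

The corollary covers every level strictly between the classic optimum and the uncontrolled cost, except $c_1,\dots,c_{n-1}$. Its two factors reflect two savings. Fine precision is needed for at most $k$ coordinates, however large the compensator is, and it is needed only part of the time.

## IV. EXAMPLES

Consider first the scalar integrator, with $A=0$ and $B=C=Q=R=1$. Here $S=1$, and (2a) and (2b) reduce to $\rho\ge(2c-1)^{-2}$. Whenever $c>1$ and $1-e^{-2b}>(2c-1)^{-2}$, the coefficient $\kappa$ is the solution of

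$$\kappa\,\big(1-e^{-2b/\kappa}\big)=(2c-1)^{-2}.$$

Without a sensory constraint $\kappa=(2c-1)^{-2}$, whereas LTI controllers have $d=1$ at every $c>1$. At $c=3/2$ they therefore use, asymptotically, four times the necessary rate.

The same cost level illustrates the memory-sensory trade-off. As $b$ decreases to its threshold $\frac12\log\frac43\approx0.144$, the coefficient $\kappa$ rises to $1$. At $b=\frac14\log2\approx0.173$ it is $\frac12$. About 20% more sensory information halves the leading term of the memory rate.

Now consider a chain of $n$ integrators, with one input, one output and transfer function $1/s^n$. A compensator of order $d$ gives the closed-loop characteristic polynomial

$$s^n\det(sI-F)-H\operatorname{adj}(sI-F)\,G.$$

If $d<n$, the coefficient of $s^{n-1}$ vanishes, so the loop is not stable. Hence $c_{n-1}=\infty$, and at *every* cost level $c>c_n$

$$\mathcal I_h^{\rm LTI}(c)=\frac n2\log\frac1h+O(1),\qquad \kappa(c,\infty)\le\frac{c_n-c_S}{c-c_S}<1.$$

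The restriction to LTI controllers thus loses a factor greater than $n$, even arbitrarily close to the classic optimum.

## V. DISCUSSION

At fast sampling, the information rate of a retentive controller counts how many real numbers it is accumulating, on average, at a price of $\frac12\log\frac1h$ each. An LTI controller rewrites every mode with fresh noise in every step, so it pays this price for its full order. The leading coefficient of its information-cost curve is a staircase, while the optimal coefficient is convex in the cost. The staircase is consistent with the discontinuous phase transitions found numerically in [1, Section IV].

Our results are asymptotic. They do not decide whether LTI controllers are optimal at a given sampling period, and we have not optimized the constants in the $\log\log\frac1h$ term. They concern average memory, and Algorithm 1 uses more at its peaks. The lower bound also uses nondegenerate process noise to limit what the controller can store in the plant. The case of singular process noise remains open.

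# Supplementary Material

## APPENDIX I: PROOF OF LEMMA 2

We track the Fisher information of the state given the memory. The method combines projection of scores [15] with a posterior Cramér–Rao bound [16].

*Scores.* A test function is a bounded measurable $\varphi(x,z)$ that is continuously differentiable in $x$, with bounded gradient. Call a square-integrable vector $s$, determined by the history up to time $t$, a *score at time $t$* if

$$\mathbb E[s\,\varphi(\chi_t)]=\mathbb E[\nabla_x\varphi(\chi_t)]$$

for every test function. Test functions determine finite signed measures, so all scores at time $t$ have the same conditional expectation $s_t$ given $\chi_t$. It is itself a score. Using truncations of $x_t$ and $u_t$ as test functions gives

$$\mathbb E[s_tx_t^\top]=I,\qquad \mathbb E[s_tu_t^\top]=0. \tag{7}$$

If $s$ is a score at time $t-1$ and $\Gamma$ is any matrix, we claim that

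$$\Gamma s+\big(I-\Gamma(I+hA)^\top\big)w_t/\sqrt h-\sqrt h\,C^\top v_t \tag{8}$$

is a score at time $t$. Let $\tilde\varphi(x,z)$ be the mean of $\varphi(\chi_t)$ when $x_t=x$ and $z_{t-1}=z$. Differentiating the Gaussian density of $y_t$ shows that $\tilde\varphi$ is a test function and that

$$\xi:=\mathbb E[\nabla_x\tilde\varphi(x_t,z_{t-1})]=\mathbb E[\nabla_x\varphi(\chi_t)]+\sqrt h\,C^\top\mathbb E[v_t\varphi(\chi_t)].$$

Gaussian integration by parts gives $\mathbb E[w_t\varphi(\chi_t)]=\sqrt h\,\xi$. Since $u_{t-1}$ depends only on $z_{t-1}$, the score property gives $\mathbb E[s\varphi(\chi_t)]=(I+hA)^\top\xi$. These three identities prove the claim. The case $\Gamma=0$ needs no earlier score. It shows that $s_t$ exists and that $\Omega_t=\mathbb E[s_ts_t^\top]$ is bounded in $t$. Put $\Omega=\overline{\mathbb E}[s_ts_t^\top]$.

*Constraint (2b).* By (7), $\Omega\succ0$. Expanding $\overline{\mathbb E}[x_{t+1}^\top Sx_{t+1}-x_t^\top Sx_t]=0$ and dropping a nonnegative term gives

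$$2\,\overline{\mathbb E}[x_t^\top S(Ax_t+Bu_t)]\le-\operatorname{tr}S.$$

With $|u|_R^2=u^\top Ru$, the Riccati equation gives

$$x^\top Qx+u^\top Ru+2x^\top S(Ax+Bu)=|Lx-u|_R^2.$$

Hence $2c\ge\operatorname{tr}S+\overline{\mathbb E}|Lx_t-u_t|_R^2$. Expanding $\overline{\mathbb E}|Lx_t-u_t-L\Omega^{-1}s_t|_R^2\ge0$ with (7) shows that the last term is at least $\operatorname{tr}(RL\Omega^{-1}L^\top)$.

*Constraint (2a).* Let $\bar w$ and $\bar v$ be the sums of $w_r$ and $v_r$ over $t<r\le t+N$, divided by $\sqrt N$. Iterate (8) over the block twice, once with $\Gamma=I$ and once with $\Gamma=\frac{j-1}jI$ in step $j$. This gives two scores at time $t+N$:

$$s'=s_t-\sqrt\tau\,(A^\top\bar w+C^\top\bar v),$$

$$s''=\frac{\bar w}{\sqrt\tau}-\frac{\sqrt h}N\sum_{j=1}^N\big((j-1)A^\top w_{t+j}+jC^\top v_{t+j}\big).$$

For a matrix $\Lambda=O(1)$, the combination $(I-\tau\Lambda)s'+\tau\Lambda s''$ is again a score. It equals $(I-\tau\Lambda)s_t+\sqrt\tau\,\nu$, where $\nu$ is centered and independent of $\chi_t$, and is within $O(\tau)$ of $(\Lambda-A^\top)\bar w-C^\top\bar v$ in $L^2$.

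Let $\hat\nu$ and $\hat w$ be the conditional expectations of $\nu$ and $\bar w$ given $(\chi_t,\chi_{t+N})$. Projecting the combined score first on this pair and then on $\chi_{t+N}$ gives

$$\Omega_{t+N}\preceq(I-\tau\Lambda)\Omega_t(I-\tau\Lambda)^\top+\tau\,\mathbb E[\hat\nu\hat\nu^\top]. \tag{9}$$

The pair nearly determines $\bar w$, since by (1) and (4)

$$\overline{\mathbb E}|\hat w-\bar w|^2\le\overline{\mathbb E}\big|(x_{t+N}-x_t)/\sqrt\tau-\bar w\big|^2=O(\tau).$$

As $\bar w$ and $\bar v$ are independent, it follows that $\overline{\mathbb E}[\hat w\hat v_t^\top]=\overline{\mathbb E}[(\hat w-\bar w)\bar v^\top]=O(\sqrt\tau)$. Averaging (9) now yields

$$\Lambda\Omega+\Omega\Lambda^\top-\tau\Lambda\Omega\Lambda^\top\preceq(\Lambda-A^\top)(\Lambda-A^\top)^\top+C^\top\Pi C+O(\sqrt\tau)I.$$

Taking $\Lambda=I$ shows that $\Omega=O(1)$. We may therefore take $\Lambda=A^\top+\Omega$, which gives (2a) up to $O(\sqrt\tau)I=O(1/\ell)I$. □

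## APPENDIX II: PROOF OF LEMMA 3

Given the whole chain $\{\chi_t\}$, the conditional mean of $v_r$ is $\tilde v_r$. We may therefore replace $v_r$ by $\tilde v_r$ in (5). If $b=\infty$ or $\Pi=0$, take $\alpha=1$ and $p_i=\rho_i$. Then $g_t=\tilde v_t$, because $\Sigma_t\preceq I$, and the lemma holds. Assume now that $b<\infty$ and $\Pi\ne0$.

*The sensory constraint.* Given $(z_{t-1},x_t)$, the error $v_t-\tilde v_t$ has covariance $I-\Sigma_t$. The Gaussian maximizes entropy, so

$$\mathcal S_t=\mathbb I[x_t,y_t;z_t|z_{t-1}]\ge\mathbb I[v_t;z_t|z_{t-1},x_t]\ge\mathbb E\operatorname{tr}f(\Sigma_t^{1/2}).$$

Work in an eigenbasis of $\Pi$, and for a scalar function $\varphi$ write $\mathbb E_i[\varphi(\sigma)]=\overline{\mathbb E}[\varphi(\Sigma_t^{1/2})_{ii}]$. This functional is linear, positive and normalized, so it obeys Jensen's inequality. We have $\rho_i\le\mathbb E_i[\sigma^2]$, and $f$ is increasing and convex as a function of $\sigma^2$. Therefore

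$$\textstyle\sum_if(\sqrt{\rho_i})\le\sum_i\mathbb E_i[f(\sigma)]\le b. \tag{10}$$

*Choice of $p$.* We use an allocation analogous to glue pouring for bursty channels [17]. For a level $s\in(0,1)$, put

$$\sigma_i=\max(s,\sqrt{\rho_i}),\qquad p_i=\rho_i/\sigma_i^2,\qquad \beta(s)=\textstyle\sum_ip_if(\sigma_i)=\sum_i\psi(p_i,\rho_i).$$

The function $\beta$ is continuous and tends to $\infty$ as $s\to1$. By (10), $\beta(s)\le b+kf(s)$. Choose the least $s\ge1/\ell$ with $\beta(s)\ge b$. Then $b\le\beta(s)\le b+kf(1/\ell)$, so (2c) holds to the required accuracy.

*Choice of $\alpha$.* The function $\phi=\sqrt f$ is convex, because $2f\ge\sigma^2$ implies $2ff''\ge(f')^2$. Let $\alpha$ be the zero of its tangent at $s$:

$$\alpha=s-\frac{2f(s)}{f'(s)}=\sum_{j\ge2}\frac{s^{2j-1}}{j(j-1)}\in\big[\tfrac12s^3,\,s\big).$$

Define

$$\Phi(q^2)=\begin{cases}\phi'(s)^2q^2&0\le q\le s-\alpha\\ f(\alpha+q)&q\ge s-\alpha.\end{cases}$$

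The two pieces agree to first order where they meet. On the second piece $\Phi'=\phi'(\sigma)\cdot\phi(\sigma)/(\sigma-\alpha)$, with $\sigma=\alpha+q$. The first factor is nondecreasing. So is the second, because $\phi'(\sigma)(\sigma-\alpha)-\phi(\sigma)$ vanishes at $s$ and is nondecreasing after it. Thus $\Phi$ is convex and increasing. Since $\phi$ lies above its tangent, $f(\sigma)\ge\Phi((\sigma-\alpha)_+^2)$. Consequently

$$\mathbb E_i[f(\sigma)]\ge\Phi(q_i^2),\qquad q_i=\big(\mathbb E_i[(\sigma-\alpha)_+^2]\big)^{1/2}. \tag{11}$$

*Comparison.* Let $\hat p_i=\overline{\mathbb E}[\hat g_{t,i}^2]\le1$. The martingale differences $\tilde v_r-\alpha g_r$ have conditional covariance $(\Sigma_r^{1/2}-\alpha)_+^2$. The triangle inequality gives $\sqrt{\rho_i}\le\alpha\sqrt{\hat p_i}+q_i$, that is,

$$q_i\ge q_i^0+\alpha\big(\sqrt{p_i}-\sqrt{\hat p_i}\big),\qquad q_i^0=\sqrt{p_i}\,(\sigma_i-\alpha).$$

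At $q_i^0$, the convex function $q\mapsto\Phi(q^2)$ has value $p_if(\sigma_i)$ and slope $\sqrt{p_i}f'(\sigma_i)$. So (11) gives

$$\mathbb E_i[f(\sigma)]-p_if(\sigma_i)\ge\alpha f'(\sigma_i)\big(p_i-\sqrt{p_i\hat p_i}\big)\ge\tfrac12\alpha f'(s)(p_i-\hat p_i).$$

The last step uses $\sqrt{p_i\hat p_i}\le\frac12(p_i+\hat p_i)$, together with the fact that $\sigma_i>s$ implies $p_i=1\ge\hat p_i$. Summed over $i$, the left side is at most $b-\beta(s)\le0$. Hence $\sum_ip_i\le\sum_i\hat p_i$. □

## APPENDIX III: PROOF OF LEMMA 4

We may assume that $\mathcal I_\pi<\infty$.

*A martingale stored in the state.* Fix $t$ and cut the block into $M$ segments, with endpoints $t_j=t+jm$. Let

$$G_j=m^{-1/2}\sum_{r=t_{j-1}+1}^{t_j}g_r,\qquad Y=\sqrt M\,\hat g_t=\mathbb E\Big[\sum_jG_j\,\Big|\,\chi_t,\chi_{t+N}\Big],$$

and let $Y_j=\mathbb E[Y|\chi_t,\dots,\chi_{t_j}]$. By the Markov property, $Y_j$ is a function of $(\chi_t,\chi_{t_j})$ alone, and we fix a measurable version of this function. Also $Y_0=0$.

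Put $\Delta_j=Y_j-Y_{j-1}$, $\beta_j=\mathbb E[\Delta_j^\top G_j]$ and $V=\mathbb E|Y|^2$. Both $\Delta_j$ and $G_j$ are martingale differences, and $\mathbb E|G_j|^2\le k$. Hence

$$\sum_j\beta_j=\sum_j\mathbb E|\Delta_j|^2=V\le kM,\qquad \sum_j\beta_j^2\le kV\le k^2M. \tag{12}$$

*Opening the loop.* Fix $1\le i\le M$ and let $\mathbb P$ be the law of $(\chi_t,\dots,\chi_{t_i})$. Define a reference law $\mathbb Q$ as follows:

- $\chi_t$ has its true law.
- The plant has no drift, so $x_r=x_{r-1}+\sqrt h\,w_r$.
- For $t<r<t_i$, the memory $z_r$ is drawn from its true kernel given $(z_{r-1},x_r)$.
- The last memory state $z_{t_i}$ is drawn independently from its true marginal.

The chain rule for divergence and the data-processing inequality give

$$\mathbb D[\mathbb P\|\mathbb Q]=\mathbb I[z_{t_i-1},x_{t_i};z_{t_i}]+\frac h2\sum_{r=t}^{t_i-1}\mathbb E|Ax_r+Bu_r|^2\le\mathcal I_{t_i}+\varepsilon_t, \tag{13}$$

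where $\varepsilon_t$ is the drift term summed over the whole block. By (4), $\overline{\mathbb E}[\varepsilon_t]=O(\tau)$. With $z_{t_i}$ omitted, the two laws are equivalent, so the almost sure properties of $g_r$ for $r<t_i$ also hold under $\mathbb Q$.

*Exponential moments.* Under $\mathbb Q$, condition on $\chi_t$, on the entire plant path and on $z_{t_i}$. The intermediate memory states still follow their true kernels. So for $r<t_i$, given the earlier memory states, $g_r$ has mean $0$ and covariance at most $I$. Since $\tilde v_r$ is a conditional mean of a standard Gaussian, Jensen's inequality also gives the conditional bound

$$\mathbb E_{\mathbb Q}e^{\theta^\top g_r}\le e^{K^2|\theta|^2/2},\qquad K=2\ell^3\ge1/\alpha.$$

For $K|\theta|\le1$, Taylor expansion with this tail bound gives the sharper estimate

$$\mathbb E_{\mathbb Q}e^{\theta^\top g_r}\le1+\tfrac12|\theta|^2+O(K^3|\theta|^3).$$

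Apply it to every step of a segment $j<i$, with $\theta=\phi/\sqrt m$ and $|\phi|\le2\ell^4$. Then $K^3|\theta|\le16/\ell$. Conditionally on the earlier segments, we obtain

$$\mathbb E_{\mathbb Q}e^{\phi^\top G_j}\le e^{\gamma|\phi|^2/2},\qquad 1\le\gamma=1+O(1/\ell).$$

To remove the restriction on $\phi$, let $G_j'=G_j\mathbf 1\{|G_j|\le\ell^4\}$. The vector $G_j$ is sub-Gaussian with parameter $K$, both under $\mathbb P$ and conditionally under $\mathbb Q$. So $G_j'\ne G_j$ has probability at most $2ke^{-\ell^2/(8k)}$, which is smaller than any power of $h$. In particular $\mathbb E|G_j-G_j'|^2=O(h^4)$. For $|\phi|>2\ell^4$ we have $\phi^\top G_j'\le\frac12|\phi|^2$. Thus for *every* $\phi$, with the same conditioning,

$$\mathbb E_{\mathbb Q}e^{\phi^\top G_j'}\le(1+h)\,e^{\gamma|\phi|^2/2}. \tag{14}$$

*Charging one memory state.* For $j<i$ set

$$\phi_j=\frac{Y_i-Y_{j-1}}{i-j+1},\qquad \Psi=\sum_{j<i}\Big(\phi_j^\top G_j'-\frac\gamma2|\phi_j|^2\Big).$$

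Under our conditioning $Y_i$ is known in advance, so $\phi_j$ is known when segment $j$ begins. Iterating (14) gives $\mathbb E_{\mathbb Q}e^\Psi\le(1+h)^M\le e$.

We now use the Donsker–Varadhan inequality

$$\mathbb E_{\mathbb P}\Psi\le\mathbb D[\mathbb P\|\mathbb Q]+\log\mathbb E_{\mathbb Q}e^\Psi.$$

Since $\mathbb E|\phi_j|^2\le kM$, replacing $G_j'$ by $G_j$ changes the left side by $O(M^{3/2}h^2)=O(1)$. Also $\mathbb E[(Y_i-Y_{j-1})^\top G_j]=\beta_j$. With (13), this gives

$$\sum_{j<i}\left(\frac{\beta_j}{i-j+1}-\frac\gamma2\,\frac{\sum_{l=j}^i\mathbb E|\Delta_l|^2}{(i-j+1)^2}\right)\le\mathcal I_{t_i}+\varepsilon_t+O(1). \tag{15}$$

*Summing over scales.* Let $H_j=\sum_{s=2}^j1/s$ and sum (15) over $i\le M$. Each index $l$ lies in at most $s$ intervals of length $s$, so the subtracted terms total at most $\frac\gamma2VH_M$. The other terms total

$$\sum_j\beta_jH_{M-j+1}\ge VH_M-\Big(\sum_j\beta_j^2\Big)^{1/2}\Big(\sum_{l=1}^M\log^2\frac Ml\Big)^{1/2}\ge VH_M-\sqrt2\,kM,$$

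by (12) and $\int_0^1\log^2x\,dx=2$. Dividing by $M$ and averaging over $t$ gives

$$\Big(1-\frac\gamma2\Big)H_M\;\overline{\mathbb E}|\hat g_t|^2\le\mathcal I_\pi+O(1).$$

The lemma follows from $H_M=\ell-O(\log\ell)$, $\gamma=1+O(1/\ell)$ and $\overline{\mathbb E}|\hat g_t|^2\le k$. □

## APPENDIX IV: PROOF OF LEMMA 5

*The limiting loop.* By (2a), the observer with gain $\Omega^{-1}C^\top\Pi^{1/2}$ for the sensor $\Pi^{1/2}C$ is stable and has error covariance at most $\Omega^{-1}$. Therefore the Kalman–Bucy covariance $P$ in (6) exists, and $P\preceq\Omega^{-1}$. The classic LQG loop for this sensor has drift and noise intensity

$$\mathbf A=\begin{bmatrix}A&BL\\K\Pi C&A+BL-K\Pi C\end{bmatrix},\qquad \mathbf W=\begin{bmatrix}I&0\\0&K\Pi K^\top\end{bmatrix}.$$

Let $\mathbf X$ be its stationary covariance. Its cost is $c_S+\frac12\operatorname{tr}(RLPL^\top)\le c'$.

The matrix $P$ is at most the state covariance of this loop, so $Q\succ0$ gives $P=O(1)$. By (6), the eigenvalues of $A-K\Pi C$ have real part at most $-1/(2\|P\|)$. The other eigenvalues of $\mathbf A$ are those of $A+BL$. Hence $\mathbf A$ stays in a compact set of stable matrices, and all constants below are uniform.

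*One cycle.* Let $\mathbf x_t=(x_t,\mu_t)$, and let $\mathbf x,\mathbf x'$ be its values at consecutive renewals, counting time $0$ as a renewal. The flags $e$ and the duration $\Delta$ of this cycle are independent of each other, of $\mathbf x$ and of the Gaussian noises. The duration is $h$ times a geometric variable. It satisfies $\mathbb E\Delta=\eta$ and $\mathbb E[\Delta^j\exp(O(\Delta))]=O(\eta^j)$ for each fixed $j$.

Condition on $(\mathbf x,e,\Delta)$ and put $D=\operatorname{diag}\{e_i\sigma_i^2\}$. The control is constant during the cycle. Each increment $h\tilde y_i$ equals $h\sigma_i^2(Cx_t)_i$ plus fresh Gaussian noise of variance $h\sigma_i^2$. The rounding errors are martingale differences, orthogonal to the Gaussian noises, with total variance $O(\Delta\eta+\eta^2)$. Summing (1) over the cycle shows that $\mathbf x'-\mathbf x$ has conditional mean

$$\begin{bmatrix}\Delta(Ax+BL\mu)\\ \eta(A+BL-K\Pi C)\mu+\Delta KDCx\end{bmatrix}+O(\Delta^2|\mathbf x|)\exp(O(\Delta))$$

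and conditional covariance

$$\Delta\operatorname{diag}(I,KDK^\top)+O(\Delta^2+\eta^2)\exp(O(\Delta)).$$

Since $\mathbb ED=\Pi$, we obtain

$$\mathbb E[\mathbf x'-\mathbf x\,|\,\mathbf x]=\eta\mathbf A\mathbf x+O(\eta^2|\mathbf x|),$$

$$\mathbb E[(\mathbf x'-\mathbf x)(\mathbf x'-\mathbf x)^\top|\,\mathbf x]=\eta\mathbf W+O\big(\eta^2(1+|\mathbf x|^2)\big).$$

For a fixed $\mathbf Q\succeq0$, let $Z$ be the sum of $h(\mathbf x_t^\top\mathbf Q\mathbf x_t+|a_t|^2)$ over the cycle, including its first time and excluding its last. The same expansion gives

$$\mathbb E[Z|\mathbf x]=\eta\,\mathbf x^\top\mathbf Q\mathbf x+O\big(\eta^2(1+|\mathbf x|^2)\big).$$

*Long-term averages.* Let $\mathbf S\succeq0$ solve $\mathbf A^\top\mathbf S+\mathbf S\mathbf A+\mathbf Q+\gamma\eta I=0$. If the constant $\gamma$ is large enough, it absorbs the errors of order $\eta^2|\mathbf x|^2$, leaving

$$\mathbb E[\mathbf x'^\top\mathbf S\mathbf x'-\mathbf x^\top\mathbf S\mathbf x+Z\,|\,\mathbf x]\le\eta\operatorname{tr}(\mathbf Q\mathbf X)+O(\eta^2).$$

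Sum this over the cycles that begin by time $T$. There are at most $T+1$ of them, and $1+Th/\eta$ in expectation. The quadratic terms telescope, so

$$\limsup_T\frac1T\sum_{t\le T}\mathbb E\big[\mathbf x_t^\top\mathbf Q\mathbf x_t+|a_t|^2\big]\le\operatorname{tr}(\mathbf Q\mathbf X)+O(\eta).$$

The choice $\mathbf Q=\frac12\operatorname{diag}(Q,L^\top RL)$ gives the cost bound. The choice $\mathbf Q=I$ shows that $x_t$, $\mu_t$ and $a_t$ have average second moments $O(1)$.

*Entropy.* At every time, $e_i=1$ with probability $p_i$, and $a_i=0$ whenever $e_i=0$. Bound the entropy by the cross entropy against uniform flags and lattice weights proportional to $\exp(-|\mu|^2-|a|^2)$. Since $\sum_{a\in\delta\mathbb Z}\exp(-a^2)\le3/\delta$,

$$\mathbb H[z_t]\le k\log2+n\log\frac3\eta+\sum_ip_i\log\frac3\delta+\mathbb E\big[|\mu_t|^2+|a_t|^2\big].$$

This gives the entropy bound, because $\log(1/\delta)=\frac12\ell+\frac12\log\ell$.

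*Sensory rate.* We may assume that $b'<\infty$, so that each $\sigma_i<1$. The observation enters the memory only through the active $\tilde y_i$. The divergence of the law of $\tilde y_i$ given $y_t$ from $\mathcal N(0,\sigma_i^2/h)$ is $f(\sigma_i)+\frac12\sigma_i^2(hy_{t,i}^2-1)$. Therefore

$$\mathcal S_t\le\textstyle\sum_ip_if(\sigma_i)+\frac h2\mathbb E|Cx_t|^2,$$

whose long-term average is at most $b'+O(h)$. □

## APPENDIX V: PROOF OF THEOREM 2

*Upper bound.* Take a stabilizing compensator of order at most $d$ and cost below $c$. With $\zeta_t$ standard Gaussian, implement it as

$$z_t=z_{t-1}+h(Fz_{t-1}+Gy_t)+\sqrt{\epsilon h}\,\zeta_t,\qquad u_t=Hz_t.$$

As $h\to0$, the stationary covariance tends to that of the continuous-time loop with added memory noise of intensity $\epsilon I$. For a small fixed $\epsilon$, the cost is eventually below $c$. The rate is $\frac12\log\det(\operatorname{Cov}(z_t)/(\epsilon h))\le\frac d2\ell+O(1)$.

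*Lower bound.* Take an LTI controller with cost at most $c$, and append $u_t$ to $z_t$. Let $\hat x_t=\mathbb E[x_t|z_t]$, and put

$$X=\operatorname{Cov}(x_t),\qquad \Sigma=\operatorname{Cov}(\hat x_t),\qquad P=X-\Sigma,\qquad U=\mathbb E[u_tx_t^\top]=\mathbb E[u_t\hat x_t^\top].$$

These matrices and $\operatorname{Cov}(u_t)$ are all $O(1)$. Stationarity gives

$$AX+XA^\top+BU+U^\top B^\top+I=O(h). \tag{16}$$

Let $\hat x_t^+=\mathbb E[x_t|z_{t-1},y_t]$. Since $\hat x_t=\mathbb E[\hat x_t^+|z_t]$, the difference $\hat x_t^+-\hat x_t$ is independent of $z_t$. One Kalman step gives its covariance:

$$0\preceq\operatorname{Cov}(\hat x_t^+-\hat x_t)=-h\,(AP+PA^\top+I-PC^\top CP)+O(h^2). \tag{17}$$

This is at most $\gamma hI$ for a constant $\gamma$, so data processing yields

$$\mathcal I_t\ge\mathbb I[\hat x_t^+;\hat x_t]\ge\tfrac12\log\det\big(I+\Sigma/(\gamma h)\big).$$

It remains to show that the $d$-th largest eigenvalue of $\Sigma$ is bounded away from $0$.

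Suppose that it is not. Pass to a limit of all these matrices along a sequence of controllers with $h\to0$, such that $\Sigma$ has rank $r<d$ in the limit. We realize this limit by a compensator of order $r$, in the manner of covariance control [18].

Write $\Sigma=EE^\top$, where $E$ has $r$ independent columns. The limiting joint covariance of $(u_t,\hat x_t)$ is positive semidefinite, so $U=HE^\top$ for some $H$ with $HH^\top\preceq\operatorname{Cov}(u_t)$. Put $D=AE+BH$ and $K=PC^\top$. The limits of (16) and (17) show that

$$DE^\top+ED^\top+KK^\top\succeq0.$$

Factor this matrix as $YY^\top$, where $Y$ has $n+k$ columns. For $a\in\ker E^\top$ we have $|Y^\top a|=|K^\top a|$. After multiplying $Y$ on the right by an orthogonal matrix, we may therefore assume that $Y^\top$ agrees with $[K\;\;0]^\top$ on this kernel. Then $Y=[K\;\;0]-E\,[G\;\;G']$ for some $G$ and $G'$, and

$$(D+KG^\top)E^\top+E(D+KG^\top)^\top=E(GG^\top+G'G'^\top)E^\top.$$

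Multiplying on the left by vectors in $\ker E^\top$ shows that $D+KG^\top=-E\tilde F^\top$ for some $\tilde F$. Substituting back gives $\tilde F+\tilde F^\top+GG^\top\preceq0$. Now set

$$F=\tilde F-GCE,\qquad \mathbf A=\begin{bmatrix}A&BH\\GC&F\end{bmatrix},\qquad \mathbf X=\begin{bmatrix}X&E\\E^\top&I\end{bmatrix}\succeq0.$$

In the matrix $\mathbf A\mathbf X+\mathbf X\mathbf A^\top+\operatorname{diag}(I,GG^\top)$, the upper-left block vanishes by (16). The off-diagonal block is $D+KG^\top+E\tilde F^\top=0$. The lower-right block is $\tilde F+\tilde F^\top+GG^\top\preceq0$.

It follows that the continuous-time loop with compensator $(F,G,H)$, started at $0$, has covariance at most $\mathbf X$ at all times. Its cost is therefore at most $c$. Restrict the compensator to the controllable subspace of $(F,G)$, which does not change this process. The loop is then controllable from its noises and has bounded covariance, so it is stable. Thus $c_{d-1}\le c$, a contradiction. □
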